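# Mixed-Integer Linear Approximation of the Pooling Problem – from a One-Quality Scheme to ∃ℝ-Hardness at Three Qualities

Claude

*Autonomous unpublished manuscript*

**Abstract** Pooling problems are routinely replaced by mixed-integer linear programs (MILPs). This paper shows that the number of monitored qualities governs how much the replacement must lose. We consider the standard pooling problem with rational data, no lower bounds on flows, and quality bounds enforced without tolerance. For one quality, a discretization of size polynomial in the instance and in $\log(1/\varepsilon)$ retains a $1-\varepsilon$ fraction of the optimal profit on every network. For three qualities, approximating the optimal profit within any constant factor is $\exists\mathbb R$-hard. Hence no MILP constructed in polynomial time achieves a constant factor unless $\mathrm{NP}=\exists\mathbb R$. The proof gives a PCP theorem for $\exists\mathbb R$ with four real queries, perfect completeness and arbitrarily small constant soundness. We also determine, unconditionally, the worst-case loss of rational MILP restrictions of unlimited size. With $J$ outputs, this factor is $1$ for one quality, $\Theta(\sqrt J)$ for two, and exactly $J$ for three or more.

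**Keywords** Standard pooling problem · Discretization · Sparsity · Approximation scheme · Existential theory of the reals · Probabilistically checkable proofs

## 1 Introduction

The pooling problem [15] asks how to route raw materials through blending tanks so that the end products meet quality specifications at maximum profit. It is a basic non-convex model in refining, mining and water treatment. The problem is strongly NP-hard with one pool [2] and also with one quality [14]. Boland et al. [7] and Letsios et al. [17] survey its complexity.

Much computational work treats pooling as a MILP, through either piecewise-linear relaxations [16, 18] or discretized restrictions [1, 8, 11, 12]. Baltean-Lugojan and Misener [4] set out to explain the intuition behind this practice, which they attribute to Floudas. For one quality, fixed demands and no feed or pool capacities, they find sparse optimal solutions and a piecewise objective when there is one pool or one output. The general guarantee is due to Dey and Gupte [8]. With $J$ outputs, piecewise-linear relaxations and suitable restrictions are within a factor $J$ of the optimum, and this bound is tight for those relaxations.

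These results leave open whether *some* MILP approximates pooling well. NP-hardness cannot decide the question, because MILP is itself NP-hard. Two other obstructions are relevant. First, a MILP with rational data has rational optimal solutions, whereas a polynomial program need not [6]. Second, MILP lies in NP, whereas pooling lies in the class $\exists\mathbb R$ of problems reducible to solving polynomial systems over the reals. This class contains NP and is believed to be larger [20].

This paper measures both obstructions in terms of the number $K$ of qualities. Table 1 summarizes the results, which hold for arbitrary standard networks under Assumption 2.1.

Table 1: Worst-case factor between the pooling optimum and a MILP

| Qualities | Any MILP built in polynomial time | Best rational MILP restriction of any size |
|---|---|---|
| $K=1$ | $1+\varepsilon$ for every $\varepsilon>0$ (Theorem 3.3) | $1$ (Theorem 3.3) |
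| $K=2$ | Bounded away from $1$ unless $\mathrm{NP}=\exists\mathbb R$ (Proposition 4.5) | $\Theta(\sqrt J)$ (Theorem 4.4) |
| $K\ge3$ | No constant unless $\mathrm{NP}=\exists\mathbb R$ (Theorem 5.6) | Exactly $J$ (Theorem 5.1) |

Thus the MILP intuition is correct for one quality, even with capacities and arbitrarily many pools and outputs. It weakens at two qualities and fails at three.

The three-quality hardness result needs a new theorem on probabilistically checkable proofs (PCPs). Baartse and Meer [3] proved a PCP theorem in the real-number model. Stade [21] recently proved one for $\exists\mathbb R$, with soundness some constant below $1$; see also Dorfer et al. [9] for geometric problems. Repeating such a test lowers the soundness but increases the number of queries, and with it the number of qualities in a direct encoding. Theorem 5.5 reaches every positive constant soundness with four queries, which appears to be new. Its outline, with parallel repetition, folding and list decoding, follows the finite-alphabet theory [5, 13]. Its inner test uses the multidimensional Szemerédi theorem and von Staudt's classical idea that incidences encode arithmetic.

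Section 2 fixes the formulation. Sections 3, 4 and 5 treat one, two and three qualities. Section 6 discusses what remains open.

## 2 Standard pooling formulation and assumptions used

Table 2 lists the notation. A direct arc from a feed to an output is represented by an uncapacitated pool with one input and one output, and is counted among the pools.

Table 2: Notation

| Type | Notation | Description |
|---|---|---|
| Indices | $i\le I,\ l\le L,\ j\le J$ | Feeds, pools, outputs |
| Variables | $q_{il}$ | Proportion of feed $i$ in pool $l$ |
| | $y_{lj}$ | Flow from pool $l$ to output $j$ |
| | $p_l\in\mathbb R^K$ | Quality vector of pool $l$ |
| Parameters | $C_i\in\mathbb Q^K,\ \gamma_i,\ d_j$ | Feed quality, feed cost, product price |
| | $A_i,\ S_l,\ D_j$ | Upper bounds on feed, pool and product flow |
| | $P_j^L\le P_j^U$ | Product quality bounds |

All sums run over existing arcs, and every pool has at least one input. The problem is

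$$
\begin{aligned}
f^*=\max_{q,y\ge0}\ & f=\sum_{l,j}\Big(d_j-\sum_i\gamma_iq_{il}\Big)y_{lj}\\
\text{s.t. }&\sum_iq_{il}=1,\qquad p_l=\sum_iq_{il}C_i,\\
&\sum_{l,j}q_{il}y_{lj}\le A_i,\qquad \sum_jy_{lj}\le S_l,\qquad\sum_ly_{lj}\le D_j,\\
&P_j^L\sum_ly_{lj}\le\sum_lp_ly_{lj}\le P_j^U\sum_ly_{lj}.
\end{aligned}\tag{P-2.1}
$$

**Assumption 2.1** The data are rational, except that $A_i$ and $S_l$ may be infinite. The bounds $A_i,S_l,D_j$ are positive, and there are no positive lower bounds on flows.

**Definition 2.2** (*Restrictions and the price of discretization*) A *MILP restriction* is a MILP with rational data, together with a rational affine map that sends its feasible points to feasible arc flows of Problem P-2.1 and preserves the objective. Let $f^{\mathbb Q}$ be the supremum of $f$ over feasible solutions with rational $q$. The *price of discretization* $\rho_K(J)$ is the supremum of $f^*/f^{\mathbb Q}$ over instances with $K$ qualities, at most $J$ outputs and $f^*>0$.

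The value $f^{\mathbb Q}$ is also the supremum over all MILP restrictions. Fixing the integer variables of a restriction leaves a linear program with a rational optimum, and rational flows give rational proportions. Conversely, every rational $q$ belongs to a *grid restriction* $q_{il}\in\frac1N\mathbb Z$. Expanding $Nq_{il}$ in binary and linearizing the products of bits and flows makes this a MILP of size polynomial in the instance and in $\log N$ [11].

**Definition 2.3** (*MILP approximation*) A *MILP $\alpha$-approximation* is a polynomial-time algorithm that maps each instance to a rational maximization MILP whose value $v$ satisfies $f^*/\alpha\le v\le f^*$.

The MILP may have any form. Relaxations with $f^*\le v\le\alpha f^*$ are included by rescaling. Deciding whether $v\ge J/\alpha$ is in NP. So if it is $\exists\mathbb R$-hard to distinguish $f^*=J$ from $f^*<J/\alpha$, a MILP $\alpha$-approximation implies $\mathrm{NP}=\exists\mathbb R$.

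**Lemma 2.4** (*One active output; see [8]*) Let $f^1$ be the best profit obtainable with at most one active output. Then $f^1$ is computable in polynomial time and $f^*/J\le f^1\le f^{\mathbb Q}$.

*Proof* Profit is additive over outputs, and switching outputs off preserves feasibility. With one active output, any nonnegative path flows factor as $q_{il}y_{lj}$. The problem is then a rational linear program. □

**Lemma 2.5** (*Restoring capacities*) Let $a_0$ be the least of the bounds $A_i,S_l,D_j$, and let $G=\max|d_j-\gamma_i|$. Suppose that $(q,y)$ is feasible, that $(q',y')$ satisfies all constraints except possibly the capacities, and that
$$\sum_{i,l,j}|q'_{il}y'_{lj}-q_{il}y_{lj}|\le\xi .$$
Then $(q',y'/(1+\xi/a_0))$ is feasible, with profit at least $(f(q,y)-G\xi)/(1+\xi/a_0)$.

*Proof* Each capacity bounds a sum of path flows, and this sum grows by at most $\xi$. The profit changes by at most $G\xi$. The quality constraints are homogeneous in $y$. □

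All lower bounds below use *counting instances*. These have $\gamma_i=0$, $d_j=D_j=1$, $A_i=S_l=\infty$ and a single *target* $P_j^L=P_j^U$ at each output. Given $q$, an output is *served* if its target lies in the convex hull of the qualities of its pools. The best profit for $q$ is the number of served outputs.

The reductions start from the following result.

**Theorem 2.6** (*Stade [21, Theorem 2]*) Consider lists of constraints $x=1$, $xy=1$ and $x+y=z$ on variables in $[\frac12,2]$. There is a constant $c_0<1$ such that it is $\exists\mathbb R$-hard to distinguish satisfiable lists from lists in which every assignment satisfies at most a fraction $c_0$ of the constraints.

## 3 Instance I+H-L-J-1: One Quality

This section rounds an optimal solution to a grid. The difficulty is that pool qualities may lie extremely close to a product bound, and the ratios of their distances to the bound determine the flows. Lemma 3.1 approximately preserves these ratios using polynomially many bits. Lemma 3.2 then repairs each output, and Theorem 3.3 combines the two steps.

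Rescale the quality so that all $C_i,P_j^L,P_j^U$ are integers. Let $C=\max(1,\max_i|C_i|)$, and let $\Delta$ be the product of the nonzero differences $|C_i-C_{i'}|$. For $0<\eta\le\frac12$, put
$$\theta=\eta^3/16,\qquad M=\lceil CI\theta^{-L-1}\rceil,\qquad N=\Delta M .$$

**Lemma 3.1** (*Ratio-preserving rounding*) For all proportions $q$ there are proportions $q'$ in $\frac1N\mathbb Z$, with $\|q'_l-q_l\|_1\le\eta$ for every pool $l$, that have the following properties. For every integer $P$, writing $e_l=p_l-P$ and $e'_l=p'_l-P$:

(i) $\operatorname{sgn}e'_l=\operatorname{sgn}e_l$.

(ii) If $e_m\ne0$ and $|e_l|\le|e_m|/\eta$, then $|e'_l/e'_m-e_l/e_m|\le\eta$.

*Proof* Write $p_l=n_l+\delta_l$ with $n_l\in\mathbb Z$ and $|\delta_l|\le\frac12$.

*Compressing scales.* Let $t_0=1$, and let $t_1>\dots>t_r$ be the distinct nonzero values of $|\delta_l|$. Define
$$\hat t_0=1,\qquad \hat t_k=\hat t_{k-1}\max(t_k/t_{k-1},\theta).$$
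This sequence decreases, and $\hat t_k\ge\max(t_k,\theta^L)$. For $a<b$,
$$\hat t_b/\hat t_a=t_b/t_a\quad\text{or both ratios are at most }\theta.\tag{1}$$
Set $\hat\delta_l=\operatorname{sgn}(\delta_l)\hat t_k$ when $|\delta_l|=t_k$, and $\hat\delta_l=0$ when $\delta_l=0$.

If $\hat\delta_l\ne\delta_l$, then Eq. (1) with $a=0$ gives $0<|\delta_l|<|\hat\delta_l|\le\theta$. Suppose $\delta_l>0$; the other case is symmetric. By integrality, pool $l$ has an input of quality at least $n_l+1\ge p_l+\frac12$. Mixing in a fraction at most $2\theta$ of this input yields quality $n_l+\hat\delta_l$. So each pool has proportions $\hat q_l$ of that quality with $\|\hat q_l-q_l\|_1\le4\theta$.

*Rounding.* If $\delta_l\neq0$, round $\hat q_l$ to proportions with denominator $M$, changing each entry by at most $1/M$. The quality moves by at most $CI/M\le\theta|\hat\delta_l|$.

If $\delta_l=0$, consider the polytope of proportions with quality exactly $n_l$. Its vertices use at most two inputs, so their entries are multiples of $1/\Delta$. Write $q_l$ as a convex combination of at most $I$ vertices and round the coefficients to denominator $M$. The quality does not move.

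In both cases $\|q'_l-q_l\|_1\le4\theta+I/M\le\eta$, and
$$p'_l=n_l+(1+\sigma_l)\hat\delta_l\ \text{ with }|\sigma_l|\le\theta,\qquad |p'_l-p_l|\le2\theta.\tag{2}$$

Claim (i) follows from Eq. (2), since either $P=n_l$ or $|e_l|\ge\frac12$.

For (ii), first suppose $|e_m|\ge\eta/2$. Then $|e'_m|\ge\eta/4$, and
$$\Big|\frac{e'_l}{e'_m}-\frac{e_l}{e_m}\Big|\le\frac{|e'_l-e_l|+|e_l/e_m|\,|e'_m-e_m|}{|e'_m|}\le\frac{16\theta}{\eta^2}=\eta .$$
Otherwise $|e_l|,|e_m|<\frac12$, so $e_l=\delta_l$ and $e_m=\delta_m$. If $|\delta_l|\le|\delta_m|$, compression changes their ratio by at most $\theta$, by Eq. (1). If $|\delta_l|>|\delta_m|$, compression leaves it unchanged, because $|\delta_m/\delta_l|\ge\eta>\theta$. Rounding then multiplies a ratio of modulus at most $1/\eta$ by a factor within $3\theta$ of $1$. The total change is at most $\theta+3\theta/\eta\le\eta$. □

**Lemma 3.2** (*Repairing an output*) Let $(q,y)$ be feasible and let $q'$ be as in Lemma 3.1. For each output $j$ there are flows $y'_{lj}\ge0$ that meet its quality bounds under $q'$ and satisfy $\sum_l|y'_{lj}-y_{lj}|\le2\eta D_j$.

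*Proof* Drop the index $j$ and consider only pools adjacent to the output. If $y$ meets both bounds under $q'$, keep it. Otherwise assume by symmetry that the upper bound fails. With $P=P^U$,
$$\sum_ly_le_l\le0<\sum_ly_le'_l .$$
By Lemma 3.1(i), some active pool has $e_l>0$. Hence the least value $e_m$ is negative.

Call $l$ *large* if $e_l>|e_m|/\eta$. The negative terms of $\sum y_le_l$ total at most $|e_m|D$ in modulus, so large pools carry flow at most $\eta D$. Obtain $\hat y$ by deleting this flow and adding $\eta D$ to $y_m$. Lemma 3.1(ii) applies to every pool that is not large, and gives
$$\sum_l\hat y_l\frac{e'_l}{|e'_m|}\le\sum_{l\text{ not large}}y_l\Big(\frac{e_l}{|e_m|}+\eta\Big)-\eta D\le0 .$$
Some $y'$ on the segment from $y$ to $\hat y$ therefore has $\sum y'_le'_l=0$. It meets both bounds. □

**Theorem 3.3** (*MILP approximation scheme for one quality*) Let $K=1$ and $0<\varepsilon<1$, under Assumption 2.1. In time polynomial in the instance size and in $\log(1/\varepsilon)$, one can construct a grid restriction of value at least $(1-\varepsilon)f^*$. In particular, $\rho_1(J)=1$.

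*Proof* Compute $f^1$. If $f^1=0$, then $f^*=0$ and any grid works. Otherwise let $\eta\le\frac12$ be the largest power of $\frac12$ for which $\xi=3\eta\sum_jD_j$ satisfies
$$G\xi\le\varepsilon f^1/2,\qquad \xi/a_0\le\varepsilon/2 .$$
Then $\log N$ is polynomially bounded. Apply Lemmas 3.1 and 3.2 to an optimal solution. The path flows change by at most $\xi$ in total. Lemma 2.5 gives a feasible grid solution of profit at least $f^*(1-\varepsilon/2)/(1+\varepsilon/2)\ge(1-\varepsilon)f^*$. □

## 4 Instance I+H-L-J-2: Two Qualities

With two qualities, pools are points in the plane. Definition 4.1 splits an optimal solution into pieces. Lemma 4.2 isolates the only pieces that rational rounding can destroy, and Lemma 4.3 shows when these can be saved together. Theorem 4.4 then determines the price of discretization up to a constant.

Fix an optimal solution $(q,y)$, and let $b_j$ be the blended quality at each active output $j$. An affine subspace is *rational* if it is defined by rational equations, and *irrational* otherwise. Let $R(p)$ be the smallest rational affine subspace containing $p$. We use two facts.

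(a) A rational polyhedron containing $p$ contains a neighbourhood of $p$ in $R(p)$. Indeed, each inequality that is tight at $p$ is tight on $R(p)$.

(b) If rational points $p^\nu\in R(p_l)$ converge to $p_l$, then for large $\nu$ they are the qualities of rational proportions $q^\nu_l\to q_l$. To see this, take the face of the simplex that has $q_l$ in its relative interior. Its affine hull maps onto a rational affine subspace containing $R(p_l)$. This affine surjection is open, and rational points are dense in its fibres over rational points.

**Definition 4.1** (*Pieces and survival*) If the qualities of the pools sending flow to $j$ affinely span the plane, the whole inflow of $j$ is one *piece*. Otherwise they lie on a line through $b_j$. In that case, pair flows from opposite sides of $b_j$ to split the inflow into *pieces* of blend $b_j$. Each uses one pool at $b_j$, or two pools with $b_j$ strictly between them.

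A two-pool piece is *critical* if its line is irrational and $b_j$ is rational.

A *perturbation* assigns to each point $p\in\{p_1,\dots,p_L\}$ rational points $p^\nu\in R(p)$ converging to $p$. A piece *survives* if its flows are a limit of flows that meet its output's quality bounds under the perturbed qualities.

Any family of pieces is feasible, and profit is additive over pieces. By (b) and Lemma 2.5,
$$\text{pieces surviving a common perturbation have total profit at most }f^{\mathbb Q}.\tag{3}$$

**Lemma 4.2** Every non-critical piece survives every perturbation.

*Proof* For a spanning piece, the map $u\mapsto(\sum u_l,\sum u_lp_l)$ has rank three. A small change of its positive flows therefore keeps the blend at $b_j$. A one-pool piece survives by (a).

Consider a two-pool piece. If its line is rational, both ends stay on the line, so the blend can stay at $b_j$. Otherwise both the line and $b_j$ are irrational. Then $R(b_j)$ is the plane, or a rational line crossing the segment at $b_j$. The perturbed segments meet $R(b_j)$ in points converging to $b_j$, and (a) applies. □

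An irrational line $\ell$ has at most one rational point. All critical pieces on $\ell$ thus have the same blend $b_\ell$, and their ends are irrational.

**Lemma 4.3** A family of critical pieces survives a common perturbation in each of the following cases:

(i) pieces on different lines have no common end;

(ii) all its lines pass through one irrational point $o$.

*Proof* For each line $\ell$, choose rational lines $\ell^\nu$ through $b_\ell$ that converge to $\ell$. In case (ii), first choose rational points $o^\nu\in R(o)$ converging to $o$, and let $\ell^\nu$ join $b_\ell$ to $o^\nu$.

Every other end $p$ belongs to pieces on just one line $\ell$. If $R(p)$ is the plane, choose rational points $p^\nu\in\ell^\nu$ converging to $p$. Otherwise $R(p)$ is a rational line different from $\ell$, and we take $p^\nu=R(p)\cap\ell^\nu$. For large $\nu$, the point $b_\ell$ stays between the perturbed ends of each piece on $\ell$. □

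**Theorem 4.4** (*Price of discretization for two qualities*)
$$\tfrac12\lfloor\sqrt J\rfloor\le\rho_2(J)\le1+9\sqrt J .$$

*Proof* *Upper bound.* Discard pieces of negative profit. By Lemma 4.2 and Eq. (3), the non-critical pieces contribute at most $f^{\mathbb Q}$.

The critical pieces lie on at most $J$ lines. While some irrational point lies on at least $\sqrt J$ remaining lines, remove all remaining lines through it. There are at most $\sqrt J$ rounds. By Lemma 4.3(ii), each round removes profit at most $f^{\mathbb Q}$.

Now select each remaining line independently with probability $\pi=1/(4\sqrt J)$. Keep a piece if its line is selected and no other selected line passes through either of its ends. Each remaining piece is kept with probability at least
$$\pi(1-2\sqrt J\pi)=1/(8\sqrt J).$$
The kept pieces satisfy Lemma 4.3(i), so the remaining pieces have total profit at most $8\sqrt Jf^{\mathbb Q}$. Adding the three contributions proves the bound.

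*Lower bound.* Let $n=\lfloor\sqrt J\rfloor$. Choose $2n$ rational lines $\ell_l$, with no two parallel and no three concurrent. Take $n$ *left* lines close to the vertical line through $(-1,0)$, and $n$ *right* lines close to the vertical line through $(1,0)$. Let $O_{lm}=\ell_l\cap\ell_m$.

On $\ell_l$ choose a point $X_l$ with coordinates in $\mathbb Q(\sqrt2)$, and let $\bar X_l$ be its conjugate. Such pairs are dense in $\ell_l\times\ell_l$. We may therefore avoid all points $O_{lm}$ and require
$$(X_l,\bar X_l)\approx\begin{cases}((-1,1),(-1,-1))&\text{on the left},\\((1,-1),(1,1))&\text{on the right}.\end{cases}$$
For left $l$ and right $m$, the segments $X_lX_m$ and $\bar X_l\bar X_m$ cross at a point $P_{lm}$ near the origin. Conjugation fixes this point, so it is rational.

Build a counting instance. Pool $l$ has two rational feeds on $\ell_l$, one on each side of $X_l$. Output $(l,m)$ is adjacent to pools $l$ and $m$ and has target $P_{lm}$. Taking $p_l=X_l$ gives $f^*=n^2$.

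On $\ell_l$, let $\zeta_l(Z)=(Z-X_l)/(Z-\bar X_l)$ be the ratio of signed lengths. Projection from $P_{lm}$ sends $X_l,\bar X_l,O_{lm}$ to $X_m,\bar X_m,O_{lm}$, and it preserves cross-ratios. Serving $(l,m)$ therefore forces
$$\zeta_l(p_l)/\zeta_l(O_{lm})=\zeta_m(p_m)/\zeta_m(O_{lm}).$$
At rational points, $\zeta_l$ is finite and nonzero. So if a rational solution serves all outputs on a cycle $l_1,\dots,l_k$ of the bipartite graph, then
$$\prod_{s\bmod k}\frac{\zeta_{l_s}(O_{l_{s-1}l_s})}{\zeta_{l_s}(O_{l_sl_{s+1}})}=1.\tag{4}$$
Exactly one factor depends on $X_{l_1}$. It is nonconstant, because its two intersection points differ. Hence Eq. (4) fails for all cycles on an open dense set of choices of the pairs $(X_l,\bar X_l)$. Choose the conjugate pairs in this set. The outputs served by a rational solution then form a forest, so $f^{\mathbb Q}\le2n-1$. □

**Proposition 4.5** (*No scheme for two qualities*) There is $\alpha>1$ such that two-quality instances have no MILP $\alpha$-approximation unless $\mathrm{NP}=\exists\mathbb R$.

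*Proof* See Appendix A. □

## 5 Instance I+H-L-J-3: Three Qualities

Section 5.1 shows that rational solutions can lose the full factor $J$. Section 5.2 proves the PCP theorem, and Section 5.3 transfers it to pooling. Adding constant qualities extends the results to every $K\ge3$.

We use homogeneous coordinates. Fix a nonzero rational linear functional $w$ on $\mathbb R^4$, and identify $\{w=1\}$ with the quality space $\mathbb R^3$ by a rational affine map. A vector $u$ with $w(u)>0$ represents the quality $u/w(u)$. An output is served exactly when its target vector is a nonnegative combination of the vectors of its pools.

### 5.1 Rational Solutions (Two-Pool Sub-Case)

**Theorem 5.1** (*Price of discretization for three qualities*) For $K\ge3$, $\rho_K(J)=J$. The ratio is attained with two pools and one direct feed per output.

*Proof* Lemma 2.4 gives the upper bound. For the lower bound, let $w$ be the coordinate sum. Pool 1 has the first two unit vectors as feeds, and pool 2 has the last two. Write their vectors as $(a,0)$ and $(0,b)$, with nonzero $a,b\in\mathbb R^2_{\ge0}$. Put
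$$M_j=\begin{pmatrix}j&2\\1&j\end{pmatrix}.$$
Output $j$ is adjacent to both pools. Its target is $(u,M_ju)$ with $u=(1,1)$, and its direct feed is $(u',M_ju')$ with $u'=(0,1)$. Subtracting a nonnegative multiple of the feed from the target shows that $j$ is served exactly when $a_2\le a_1$ and $b$ is parallel to $M_ja$.

The choice $a=b=(\sqrt2,1)$ serves every output. If two outputs $j\ne k$ are served, then $M_ja$ is parallel to $M_ka=M_ja+(k-j)a$. Thus $a$ is an eigenvector of $M_j$, which gives $a_1^2=2a_2^2$. Hence $f^*=J$ and $f^{\mathbb Q}=1$. □

### 5.2 A PCP Theorem with Small Soundness

**Definition 5.2** (*Incidence system*) An *incidence system* has point variables $(X,Y)$, slope variables $g$ and intercept variables $h$. It is a list, with repetitions allowed, of equations
$$Y+\beta=g\,(X+\alpha)+h,\qquad\alpha,\beta\in\mathbb Q.\tag{5}$$
Each equation involves one point, one slope and one intercept.

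We reduce the problem of Theorem 2.6 to incidence systems. Lemma 5.3 groups constraints into blocks whose solutions rarely agree in the negative case. The slopes will encode solutions of blocks. Lemma 5.4 shows that a certain finite pattern of incidences forces the slopes to come from agreeing solutions. Theorem 5.5 finds this pattern inside any dense set of satisfied equations.

Fix a rational $0<\varepsilon<1$, and put $m=\lceil1/\varepsilon\rceil$ and $\delta=\varepsilon^3/(2m^2)$. An integer $k$ is chosen in Lemma 5.3. We may assume that every set of at most $mk$ constraints is satisfiable. This can be tested in polynomial time. If it fails, we output the fixed negative instance $Y+\beta=gX+h$, $\beta=1,\dots,m$.

Give each variable $x$ a companion $x'$ and the equation $x'^2=(x-\frac12)(2-x)$. This enforces the range of $x$ and confines both variables to $[-2,2]$. A *block* $v$ is a $k$-tuple of constraints. Let $E_v$ consist of these constraints and the companion equations of their variables. It is a system of degree at most two in at most $t=6k$ variables.

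Write each constraint with three variable slots, repeating a variable if necessary. Choosing a constraint and a slot uniformly gives a random constraint–variable pair. A random *star* $\tau=(v_1,\dots,v_m)$ is drawn in two steps. First draw $k$ variables independently from the marginal distribution. Then draw $m$ blocks independently, with the $i$-th constraint of each drawn conditionally on the $i$-th variable.

**Lemma 5.3** (*Blocks rarely agree*) There is $k$, depending only on $\delta$, for which the following holds in the negative case of Theorem 2.6. However a solution $x_v$ of $E_v$ is chosen for each block, the solutions $x_{v_1}$ and $x_{v_2}$ agree on their common variables with probability at most $\delta$.

*Proof* Consider the usual game on a random constraint–variable pair. One player receives the constraint and gives a satisfying assignment. The other receives the variable and gives a value in $[\frac12,2]$. They win if the answers agree. This is a projection game of value at most $1-(1-c_0)/3$.

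Rao's theorem [19] states that, for any $c<1$ and $\delta>0$, there is $k$ such that the $k$-fold repetition of every finite projection game of value at most $c$ has value at most $\delta$. Here $k$ does not depend on the answer sets. The theorem applies because any pair of deterministic strategies uses only finitely many real numbers.

In the repeated game, let the first player answer by $x_{v_1}$. Let the second draw $v_2$ conditionally on the variables received and answer by $x_{v_2}$. They win whenever the two solutions agree. □

For a block $v$ with variables $x_1,\dots,x_{t_v}$, in order of first appearance, let $U_v$ be the space of rational affine functions of these variables. With $x_0=1$, define
$$\varphi_{v,s}=\sum_{i=0}^{t_v}s^{3^i}x_i\in U_v,\qquad s=1,\dots,n .$$
Here $\kappa=2\cdot3^t+1$, and $n$ is an integer with
$$\varepsilon n\ge m\kappa^2+\kappa,\qquad n>\kappa(2/\varepsilon+1)^2.\tag{6}$$
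The monomials of degree at most two in the coordinates of $\varphi_{v,s}$ are distinct powers of $s$, all of degree below $\kappa$. Hence:

(Q) A real polynomial of degree at most two on $U_v$ that vanishes at $\kappa$ of the $\varphi_{v,s}$ is zero. In particular, any $\kappa$ of them affinely span $U_v$.

Now fix a star $\tau$. Let $U$ be the space of rational affine functions of its variables. Let $V$ be the space of rational polynomials of degree at most two in these variables, modulo the linear span of the equations in $E_{v_1},\dots,E_{v_m}$. Multiplication maps $U\times U$ to $V$. The equations have a common solution, so $1\neq0$ in $V$. Thus $Z=U\times V$ contains the pairs of constants $\mathbb Q^2$ as a subspace.

Let $\Omega=[m]\times[n]$, and write $\varphi_\omega=\varphi_{v_r,s}$ for $\omega=(r,s)$. An *$\omega$-step* is a vector $(c,\varphi_\omega c)\in Z$ with $c\in U$. Given $\Sigma\subseteq\Omega$, call $r$ *heavy* if $(r,s)\in\Sigma$ for at least $\varepsilon n$ values of $s$.

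**Lemma 5.4** (*Rigidity*) There is a finite set $T\subset Z$, containing $0$, $(1,0)$ and $(0,1)$, with the following property. Let $\Sigma\subseteq\Omega$, let $g_\omega\in\mathbb R$ for $\omega\in\Sigma$, and let $F:T\to\mathbb R^2$ satisfy:

(i) $F(0)=0$, $F(1,0)=(1,0)$ and $F(0,1)=(0,1)$;

(ii) if $z-z'$ is an $\omega$-step with $\omega\in\Sigma$, then $F(z)-F(z')\in\mathbb R\,(1,g_\omega)$.

Then a single real assignment $x^*$ solves $E_{v_r}$ for all heavy $r$, and $g_\omega=\varphi_\omega(x^*)$ for all $\omega=(r,s)\in\Sigma$ with $r$ heavy.

*Proof* *Construction of $T$.* For nonempty $R\subseteq[m]$, put
$$U_R=\sum_{r\in R}U_{v_r},\qquad Z_R=U_R\times\operatorname{span}(U_R\cdot U_R)\subseteq Z .$$
Call a subset of $R\times[n]$ *$R$-full* if it has at least $\kappa$ elements for each $r\in R$. By (Q), any $\kappa$ of the vectors $(1,\varphi_{v_r,s})$ span $\mathbb Q\times U_{v_r}$. Multiplying by $c\in U_R$ shows that the steps of an $R$-full set, with $c\in U_R$, span $Z_R$.

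Consider the vectors $(1,0)$, $(0,1)$ and $(c,\varphi_\omega c)$, where $\omega\in R\times[n]$ and $c$ is $1$ or a variable of $U_R$. They generate a lattice that spans $Z_R$. Fix a basis of this lattice. Let $T_R$ be a box of lattice points, centred at $0$, that contains all these vectors.

For every $R$, every $R$-full set and every $u\in T_R$, fix a path from $0$ to $u$ made of steps of that set. Let $T'$ be the finite set of all vertices of these paths. Put $T=T'+T'$, which contains $T'$.

*Step 1: slopes rarely repeat.* Suppose that $\kappa$ elements of $\Sigma$ with the same $r$ have the same slope $g$. They form an $\{r\}$-full set. Summing (ii) along its path to $(0,1)$ gives $(0,1)\in\mathbb R(1,g)$, which is impossible.

*Step 2: $F$ is linear.* Let $R$ be the set of heavy indices, which we may assume is nonempty. Choose $\Sigma_1\subseteq\Sigma$ with exactly $\kappa$ elements for each $r\in R$. By Step 1, for each $r$ fewer than $m\kappa^2$ elements of $\Sigma$ share a slope with $\Sigma_1$. By Eq. (6), there is an $R$-full set $\Sigma_2\subseteq\Sigma$ that shares no slope with $\Sigma_1$.

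For $u,u'\in T_R$, take the $\Sigma_1$-path $(u_a)$ to $u$ and the $\Sigma_2$-path $(u'_b)$ to $u'$. By (ii), the vector
$$F(u_{a+1}+u'_{b+1})-F(u_a+u'_{b+1})-F(u_{a+1}+u'_b)+F(u_a+u'_b)$$
lies on two lines through the origin with different slopes. It is therefore zero. Summing over $a$ and $b$ gives $F(u+u')=F(u)+F(u')$. Consequently $F$ agrees on the box $T_R$ with a $\mathbb Q$-linear map $Z_R\to\mathbb R^2$. Write this map as
$$(a,b)\mapsto\lambda(a)+\mu(b),\qquad\text{where }\lambda(1)=(1,0),\quad\mu(1)=(0,1).$$

*Step 3: the linear map is evaluation at a point.* Fix $r\in R$. For $\omega=(r,s)\in\Sigma$, condition (ii) gives
$$\lambda(c)+\mu(\varphi_\omega c)\in\mathbb R(1,g_\omega)\tag{7}$$
when $c$ is $1$ or a variable of $U_R$. By linearity it holds for all $c\in U_R$. Thus, for fixed $c$, the quadratic polynomial
$$\varphi\mapsto\det\big(\lambda(c)+\mu(\varphi c),\ \lambda(1)+\mu(\varphi)\big)$$
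on $U_{v_r}$ vanishes at $\kappa$ of the $\varphi_{v_r,s}$. By (Q) it is zero. Its constant part, its linear part, and its quadratic part at $\varphi=1$ give, in turn,
$$\lambda_2(c)=0,\qquad\mu_2(\varphi c)=\lambda_1(c)\mu_2(\varphi),\qquad\mu_1(c)=0 .$$
Let $x^*$ give each variable $x$ of $U_R$ the value $\lambda_1(x)$, so that $\lambda_1(c)=c(x^*)$. Taking $\varphi=1$ in the middle identity gives $\mu_2(c)=c(x^*)$. Hence
$$\mu_2(\varphi c)=\varphi(x^*)\,c(x^*)\qquad(\varphi\in U_{v_r},\ c\in U_R).$$
Each polynomial of $E_{v_r}$ is a rational combination of such products and is zero in $V$. It therefore vanishes at $x^*$. Finally, Eq. (7) with $c=1$ reads $(1,\varphi_\omega(x^*))\in\mathbb R(1,g_\omega)$, so $g_\omega=\varphi_\omega(x^*)$. □

**Theorem 5.5** (*Four-query PCP for $\exists\mathbb R$ with small soundness*) For every constant $\varepsilon>0$ there is an integer $B$ such that it is $\exists\mathbb R$-hard to distinguish the following cases for incidence systems with $|\alpha|,|\beta|\le B$:

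- **Yes:** some assignment with values in $[-B,B]$ satisfies every equation, and has $X+\alpha\ge0$ in each.
- **No:** every real assignment satisfies at most a fraction $\varepsilon$ of the equations.

*Proof* We obtain soundness $5\varepsilon$, which suffices.

*Construction.* For a star $\tau$, take $T$ from Lemma 5.4 and choose coordinates on $Z$ in which $T\subset\mathbb Z^e$, where $e=\dim Z$. The theorem of Furstenberg and Katznelson [10] states that, for every finite $T\subset\mathbb Z^e$ and $\zeta>0$, there is $Q$ such that every subset of $[Q]^e$ of density at least $\zeta$ contains a set $z_0+\nu T$ with $\nu$ a positive integer. Apply it with $\zeta=\varepsilon2^{-mn}$.

Let $\mathcal Z$ be a translate of $[Q]^e$ by a constant pair, chosen so that for every $(a,b)\in\mathcal Z$ the function $a$ is nonnegative when all variables lie in $[-2,2]$. Fix a linear complement of $\mathbb Q^2$ in $Z$. Write $z=z^\circ+(\alpha(z),\beta(z))$, with $z^\circ$ in the complement.

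For each star $\tau$, each $z=(a,b)\in\mathcal Z$ and each $\omega=(r,s)\in\Omega$, impose
$$Y_{\tau,z^\circ}+\beta(z)=g_{v_r,s}\big(X_{\tau,z^\circ}+\alpha(z)\big)+h_{\tau,\omega,\,b-\varphi_\omega a}.\tag{8}$$
The subscripts name the variables, so only the slopes are shared between stars. Weight the equations by drawing $\tau$ as a random star and $z,\omega$ uniformly.

Up to renaming variables, there are only finitely many stars for given $\varepsilon$. Make the same choices for stars of the same type. The construction then takes polynomial time.

*Completeness.* Let $x^*$ solve all constraints and companion equations. Evaluate the labels at $x^*$: set
$$(X,Y)_{\tau,z^\circ}=z^\circ(x^*),\qquad g_{v,s}=\varphi_{v,s}(x^*),\qquad h_{\tau,\omega,b'}=b'(x^*).$$
Eq. (8) becomes the identity $b=\varphi_\omega a+(b-\varphi_\omega a)$ evaluated at $x^*$. Also $X+\alpha=a(x^*)\ge0$. Since there are finitely many types of stars, a constant $B$ bounds all values and coefficients.

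*Soundness.* Fix any real assignment in the negative case. Let $\mathcal L_v$ be the set of solutions $x$ of $E_v$ with $\varphi_{v,s}(x)=g_{v,s}$ for at least $\varepsilon n$ values of $s$. Two different solutions give the same value for fewer than $\kappa$ values of $s$. If $\mathcal L_v$ had $\ell=\lfloor2/\varepsilon\rfloor+1$ members, their agreement sets would cover at least $\ell\varepsilon n-\ell^2\kappa>n$ values, by Eq. (6). Hence $|\mathcal L_v|\le2/\varepsilon$.

Call a star *bad* if, for some $r\ne r'$, the lists $\mathcal L_{v_r}$ and $\mathcal L_{v_{r'}}$ contain solutions that agree on their common variables. Choose each $x_v$ independently and uniformly from $\mathcal L_v$, taking any solution if the list is empty. Lemma 5.3 shows that a given pair $r,r'$ makes the star bad with probability at most $4\delta/\varepsilon^2$. Bad stars therefore have weight at most $2m^2\delta/\varepsilon^2=\varepsilon$.

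Fix a star that is not bad. For $z\in\mathcal Z$, let $\Sigma(z)$ be the set of $\omega$ for which Eq. (8) holds. Partition $\mathcal Z$ by the value of $\Sigma(z)$. There are at most $2^{mn}$ classes, so those of density below $\zeta$ cover at most a fraction $\varepsilon$ of $\mathcal Z$.

Any other class, with value $\Sigma$, contains a set $z_0+\nu T$. Define
$$\Phi(z)=\big(X_{\tau,z^\circ}+\alpha(z),\ Y_{\tau,z^\circ}+\beta(z)\big),\qquad F(u)=\frac{\Phi(z_0+\nu u)-\Phi(z_0)}{\nu}.$$
Adding a constant pair to $z$ adds the same pair to $\Phi(z)$, so $F$ satisfies condition (i) of Lemma 5.4. Two points that differ by an $\omega$-step use the same intercept in Eq. (8). Subtracting their equations gives condition (ii).

If $\Sigma$ had two heavy indices, Lemma 5.4 would place agreeing solutions in the two lists, and the star would be bad. So there is at most one heavy index, and $|\Sigma|/|\Omega|\le1/m+\varepsilon\le2\varepsilon$. The total satisfied weight is thus at most $4\varepsilon$.

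Finally, suppose there are $W$ equations. List an equation of weight $\pi$ exactly $\lceil W\pi/\varepsilon\rceil$ times. The list has length at least $W/\varepsilon$, and rounding adds at most $W$ entries. The satisfied fraction is at most $5\varepsilon$. □

### 5.3 From Incidences to Blends

**Theorem 5.6** (*No constant-factor MILP approximation for three qualities*) For every constant $\varepsilon>0$, it is $\exists\mathbb R$-hard to distinguish $f^*=J$ from $f^*\le\varepsilon J$. This holds for counting instances with three qualities, eight feeds and three pools adjacent to each output. Unless $\mathrm{NP}=\exists\mathbb R$, these instances have no MILP $\alpha$-approximation for any constant $\alpha$.

*Proof* Take an incidence system from Theorem 5.5, and let $w(u)=-u_1+(B+1)(u_3+u_4)$. Create one pool for each point, intercept and slope, as follows.

| Pool | Feeds | Pool vector, up to positive scaling |
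|---|---|---|
| Point | $(\pm B,\pm B,1,0)$ | $(X,Y,1,0)$ |
| Intercept | $(0,\pm B,0,1)$ | $(0,-h,0,1)$ |
| Slope | $(-1,\pm B,0,0)$ | $(-1,-g,0,0)$ |

The possible pool qualities correspond exactly to assignments with values in $[-B,B]$. For each equation (5), create an output adjacent to its three pools, with target $(-\alpha,-\beta,1,1)$. The functional $w$ is positive on all feeds and targets.

Suppose the target is a combination of the three pool vectors. The last two coordinates force coefficient $1$ on the point and on the intercept. The first coordinate then forces coefficient $X+\alpha$ on the slope. The second coordinate reads $Y-h-g(X+\alpha)=-\beta$. So the output is served exactly when Eq. (5) holds and $X+\alpha\ge0$. Theorem 5.5 gives the claim. □

**Remark 5.7** (*Role of the assumptions*) The lower bounds use outputs with $P^L_j=P^U_j$. They also hold with upper bounds only, at the cost of one more quality equal to minus the sum of the others. They depend on enforcing the bounds exactly, as Problem P-2.1 does. If a violation $\delta>0$ is tolerated, rounding $q$ to a number of bits polynomial in the instance size and in $\log(1/(\delta\varepsilon))$ retains a $1-\varepsilon$ fraction of the profit for every $K$.

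## 6 Concluding remarks

Under Assumption 2.1, one quality is the exact limit of lossless discretization. It is also the limit of MILP approximation schemes, provided $\mathrm{NP}\ne\exists\mathbb R$. The reason is geometric. With one quality, an output can absorb any rounding that preserves relative distances to its bounds. With two, it can require two pools to be collinear with its target. With three, it can test an incidence between a variable point and a variable line, and such tests encode real polynomial systems with an arbitrarily large constant gap.

Two questions remain. For two qualities, Theorem 4.4 excludes constant-factor rational restrictions, but a MILP of another form might still estimate the optimal value within a constant factor. For three qualities, the Szemerédi step gives very large constants, and the proof does not yield a hardness factor polynomial in $J$.

## A Omitted Proofs

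**Proof of Proposition 4.5:**

We reduce from Theorem 2.6 to counting instances, writing $x=1$ as $x\cdot x=1$. An *axis pool* has two feeds at the ends of an interval on the horizontal axis. Each variable is an axis pool with range $[\frac12,2]$.

Every output is adjacent to one axis pool and to one *upper pool* at a point $(s,t)$. Its target is $(c,k)$ with $0<k<t$. It is served exactly when the axis pool is at
$$u=(ct-sk)/(t-k).\tag{9}$$
For $k=1$, this is an affine function of $c$. As $(s,t)$ ranges over $t>1$, it ranges over all affine functions of slope greater than $1$. This gives two gadgets.

- *Affine copy.* Use targets $(0,1)$ and $(1,1)$, with axis values $u,u'$. The map $(s,t)\mapsto(u,u')$ is a rational projective bijection from $\{t>1\}$ onto $\{u'-u>1\}$. An upper pool with two feeds can therefore impose any rational affine relation between $u\in[\frac12,2]$ and $u'$, provided $u'-u>1$ throughout.
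- *Midpoint.* Use targets $(0,1),(1,1),(2,1)$. Serving all three forces $u+u''=2u'$. If the upper pool ranges over a large enough rational rectangle in $\{t>1\}$, every triple in a given compact set with $u+u''=2u'$ and $u'-u>1$ can be served.

For $x+y=z$, create private copies $z'=z/2+4$ and $y'=y+8$, and impose $x+y'=2z'$. This uses seven outputs.

For $xy=1$, create a private copy $x'=64x$ and an upper pool ranging over $\{8\}\times[15/7,3]$. Connect it to $y$ through the target $(4,1)$ and to $x'$ through the target $(16,2)$. Eq. (9) gives
$$y=\frac{4(t-2)}{t-1},\qquad x'=\frac{16(t-1)}{t-2}.$$
This parametrizes $x'y=64$ for $y\in[\frac12,2]$. The constraint uses four outputs in total.

The outputs of a constraint can all be served exactly when the constraint holds. Hence $f^*=J$ in the satisfiable case, and $f^*\le(1-(1-c_0)/7)J$ in the negative case. □
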